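# Optimality conditions for reflecting boundary control problems: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Serea's maximum principle for a Mayer problem with reflection on the boundary of a closed set $K$. Part of the published statement is false. We construct a convex cone in $\mathbb R^{12}$, and minimizers of the Moreau–Yosida penalized problems, for which no weak limit of the adjoint arcs satisfies the minimum condition. We give a short proof of a corrected statement, for $C^1$ data with bounded Lipschitz dynamics and convex velocity sets. For every closed convex $K$, the minimum condition holds at every optimal pair when the adjoint arcs are taken along suitable almost minimizers. If the boundary of $K$ is uniformly $C^{1,1}$, it also holds for limits of exact minimizers, and every optimal pair has an adjoint arc of bounded variation.

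**Mathematics Subject Classification.** 49K21, 49J52, 34A60.

**Keywords.** Boundary reflection, Sweeping process, Pontryagin's principle, Moreau–Yosida penalization, Counterexample.

## 1. Introduction

Let $K\subset\mathbb R^N$ be closed, $x\in K$, $T>0$, and let $U$ be a compact metric space. We study the reflected system

$$y'(t)\in f(y(t),u(t))-N_K(y(t))\ \text{ a.e.},\qquad y(t)\in K,\qquad y(0)=x, \tag{1}$$

where $u$ belongs to the set $\mathcal U$ of measurable maps $[0,T]\to U$. Writing $y^u$ for its solution, we consider the problem

$$\text{minimize } J(u):=g(y^u(T))\ \text{ over } u\in\mathcal U. \tag{$\mathcal P$}$$

The normal cone is discontinuous, so the usual maximum principle does not apply. We replace it by the gradient of $q_n:=\frac n2d_K^2$:

$$y'(t)=f(y(t),u(t))-\nabla q_n(y(t)),\qquad y(0)=x_n, \tag{2}$$

where $x_n\to x$. With $y_n^u$ the solution of (2), the approximating problems are

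$$\text{minimize } J_n(u):=g(y_n^u(T))\ \text{ over } u\in\mathcal U. \tag{$\mathcal P_n$}$$

Serea [12, Theorem 3.5] states necessary conditions for $(\mathcal P)$ in two cases: when $d_K$ is $C^{1,1}$, and when $K$ is convex. In the second case, the adjoint state is a weak limit of adjoint arcs of minimizers of $(\mathcal P_n)$.

That theorem cannot be proved at its printed strength, because its final assertion is false. The passage from (20) to (22) in [12] takes the limit of a product of two sequences that converge only weakly. Theorem 3.2 below shows that the conclusion itself can fail. We therefore prove the valid assertions under their original hypotheses, refute the others, and prove replacements for them.

The method is to make one factor of that product converge strongly. For any convex set, Ekeland's principle does this for the velocities. For a smooth set, a scalar differential inequality does it for the adjoint arcs. Beyond classical tools, the proof needs three short lemmas. It uses no result of [12] and no calculus of second order normal cones.

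These devices come from earlier work on sweeping processes. For the convergence of the penalization, see Sene and Thibault [11]. Brokate and Krejčí [6] and Arroud and Colombo [1] tie the penalized problems to a given minimizer and bound the variation of the adjoint arcs for smooth sets. Our use of Ekeland's principle, and of the modulus of the normal component of the adjoint arc, follows these papers and de Pinho, Ferreira and Smirnov [8]. Zeidan, Nour and Saoud [14] treat $C^{1,1}$ sets, and [4, 8, 10] treat finite intersections of smooth sets under constraint qualifications. In particular, Theorem 3.1(iv) is essentially known. We know of no earlier counterexample like Theorem 3.2.

Section 2 contains the hypotheses and the classical tools. The results are stated in Sect. 3, and the three lemmas are in Sect. 4. Sections 5 and 6 prove the two theorems.

**Notations.** We write $d_K$ for the distance to $K$, $\Pi_K$ for the projection, and $a^+=\max(a,0)$. The cone $N_K(y)$ consists of the $v$ such that $\langle v,z-y\rangle\le o(|z-y|)$ as $z\to y$ in $K$. The cone $N_K^2(y)$ consists of the pairs $(v,Y)$, with $Y$ symmetric, such that
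$$\langle v,z-y\rangle+\tfrac12\langle Y(z-y),z-y\rangle\le o(|z-y|^2)\quad\text{as } z\to y \text{ in } K.$$
For a locally Lipschitz map $F$, the generalized Jacobian $\partial F(y)$ is the convex hull of the limits of its Jacobians at points tending to $y$. We put $\partial^2h=\partial(\nabla h)$. Weak convergence in $L^2(0,T)$ is denoted by $\rightharpoonup$.

## 2. Setting of the problem

### 2.1. Assumptions

**(A1)** The map $f$ is bounded and continuous. Its derivative $f_x$ in the state is continuous and bounded by $L_f$. Each set $f(y,U)$ is convex.

**(A2)** The function $g$ is $C^1$.

We consider two classes of sets.

**(C)** $K$ is convex. In this case we put $r=\infty$.

**(S)** There are $r>0$ and a function $\rho:\mathbb R^N\to\mathbb R$ with Lipschitz gradient such that $\rho<0$ in the interior of $K$ and $\rho=d_K$ on $\{0<d_K<r\}$.

Condition (S) is what we mean by a uniformly $C^{1,1}$ boundary. It holds for half-spaces and for closures of bounded $C^{1,1}$ domains, convex or not.

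Put $M=\sup|f|$. Throughout, $n>M/r$, $x_n\to x$ and $d_K(x_n)\le M/n$. This covers the initial points of [12], which satisfy $d_K(x_n)\le\overline M/n$ with $\overline M=\sup_{K\times U}|f|$.

### 2.2. Control systems with reflecting boundary

Under (S), we have $|\nabla\rho|=1$ on $\{0<d_K<r\}$. At a boundary point $y$ it follows that $\rho(y)=0$, $|\nabla\rho(y)|=1$ and $N_K(y)=\mathbb R_+\nabla\rho(y)$. Taylor's inequality for $\rho$ then gives $c\ge0$ such that

$$\langle\xi,z-y\rangle\le c|\xi|\,|z-y|^2\qquad (y,z\in K,\ \xi\in N_K(y)). \tag{3}$$

Under (C), this holds with $c=0$. In both cases, (3) shows that $N_K$ has closed graph. On $\{d_K<r\}$ the projection is unique, $\nabla q_n$ is locally Lipschitz, and

$$\nabla q_n(y)=n(y-\Pi_Ky)\in N_K(\Pi_Ky). \tag{4}$$

If $y,z$ solve (1) with the same control and with normal terms $\xi,\zeta\in L^1$, then
$$\tfrac12(|y-z|^2)'\le(L_f+c|\xi|+c|\zeta|)\,|y-z|^2.$$
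Hence $y=z$. Existence will follow from Lemma 4.1.

### 2.3. Classical tools

**Convergence theorem** [2, Sect. 1.4, Theorem 1]. Let $G$ be a bounded set-valued map between Euclidean spaces, with closed graph and convex values. If $z_n\to z$ uniformly, $w_n\rightharpoonup w$ and $w_n\in G(z_n)$ a.e., then $w\in G(z)$ a.e.

**Filippov's lemma** [3, Theorem 8.2.10]. Let $\phi(t,a)$ be measurable in $t$ and continuous in $a$. Let $W(t)$ be a measurable family of compact subsets of a complete separable metric space. Every measurable $v$ with $v(t)\in\phi(t,W(t))$ has the form $\phi(t,a(t))$, with $a(t)\in W(t)$ measurable.

**Ekeland's principle** [9, Theorem 1.1 and Lemma 7.2]. The space $\mathcal U$ is complete for $d(u,v)=\operatorname{meas}\{u\ne v\}$. Let $\Phi$ be continuous and bounded below on $\mathcal U$, and suppose $\Phi(\bar u)\le\inf\Phi+\eta^2$ with $\eta>0$. Then some $v$ with $d(v,\bar u)\le\eta$ and $\Phi(v)\le\Phi(\bar u)$ minimizes $\Phi+\eta\,d(\cdot,v)$.

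**Clarke's maximum principle** ([7, Theorem 5.2.1], [13, Theorem 6.2.1]). Let $(y,u)$ minimize $g(y(T))+\int_0^T\ell(t,u)\,dt$ subject to $y'=F(y,u)$, with $y(0)$ fixed. Suppose that $g$ is $C^1$ and that $\ell$ is bounded and Lebesgue–Borel measurable. Suppose that, near the trajectory, $F$ is continuous and uniformly Lipschitz in the state. Then there is an absolutely continuous $p$ such that
$$-p'\in\partial_yF(y,u)^\top p,\qquad p(T)=\nabla g(y(T)),$$
and $u(t)$ minimizes $\langle p(t),F(y(t),\cdot)\rangle+\ell(t,\cdot)$ for almost every $t$.

The cited versions take controls in $\mathbb R^m$ and require only Borel dependence on them. They apply here because $U$ is Borel isomorphic to a Borel subset of $\mathbb R$.

## 3. Main results

For a pair $(\bar y,\bar u)$ of (1), the minimum condition is

$$\langle p,f(\bar y,\bar u)\rangle=\min_{\omega\in U}\langle p,f(\bar y,\omega)\rangle\quad\text{a.e.} \tag{5}$$

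For a pair $(y_n,u_n)$ of (2), an *adjoint arc* is an absolutely continuous solution of

$$-p_n'\in\big(f_x(y_n,u_n)^\top-\partial^2q_n(y_n)\big)p_n,\qquad p_n(T)=\nabla g(y_n(T)). \tag{6}$$

The corresponding minimum condition, with tolerance $\eta_n\ge0$, is

$$\langle p_n,f(y_n,u_n)\rangle\le\min_{\omega\in U}\langle p_n,f(y_n,\omega)\rangle+\eta_n\quad\text{a.e.} \tag{7}$$

With the notation read as in Remark 3.4, Theorem 3.5 of [12] makes the following assertions.

**(I)** If $d_K$ is $C^{1,1}$, every optimal pair has an absolutely continuous $p$ satisfying (5) and

$$-p'\in\{(f_x(\bar y,\bar u)^\top-Y)p:\ (v,Y)\in N_K^2(\bar y)\},\qquad p(T)=\nabla g(\bar y(T)). \tag{8}$$

**(II)** If $K$ is convex and $(y_n,u_n)$ is optimal for $(\mathcal P_n)$, then:

- (a) $y_n$ converges uniformly to the trajectory of an optimal pair $(\bar y,\bar u)$;
- (b) there are adjoint arcs $p_n$ satisfying (7) with $\eta_n=0$;
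- (c) a subsequence of $p_n$ has a weak limit $p$;
- (d) this limit satisfies (5).

**Theorem 3.1.** *Assume (A1) and (A2).*

*(i) If $d_K$ is $C^{1,1}$ on $\mathbb R^N$, then $K=\mathbb R^N$ and the conclusion of (I) holds.*

*(ii) Assume (C) or (S), and let $(y_n,u_n)$ be optimal for $(\mathcal P_n)$. There are adjoint arcs $p_n$ satisfying (7) with $\eta_n=0$. Every subsequence has a further subsequence along which $y_n\to\bar y$ uniformly and $p_n\rightharpoonup p$, where $(\bar y,\bar u)$ is an optimal pair of $(\mathcal P)$. Under (S), condition (5) holds as well.*

*(iii) Assume (C) or (S), and let $(\bar y,\bar u)$ be any optimal pair of $(\mathcal P)$. There are $\eta_n\to0$ and pairs $(y_n,u_n)$ of (2), with adjoint arcs $p_n$ satisfying (7), such that*
$$J_n(u_n)\le\inf J_n+\eta_n^2,\qquad d(u_n,\bar u)\le\eta_n,\qquad y_n\to\bar y\ \text{ uniformly}.$$
*The $p_n$ are uniformly bounded, and each of their weak cluster points satisfies (5).*

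*(iv) Assume (S). Every optimal pair has a function $p$ of bounded variation that satisfies (5) and, for almost every $t$,*

$$p(t)=\nabla g(\bar y(T))+\int_t^T\big(f_x(\bar y,\bar u)^\top-B\big)p\,ds-\int_{[t,T]}\nabla\rho(\bar y)\,d\mu. \tag{9}$$

*Here $\mu$ is a finite signed measure supported in $\{t:\bar y(t)\in\partial K\}$, and $B$ is a measurable selection of $\lambda\,\partial^2\rho(\bar y)$, with $\lambda=|f(\bar y,\bar u)-\bar y'|$.*

This proves (I) as printed, (II)(b), (II)(c), and (II)(a) along subsequences. It proves (II)(d) for smooth sets, and part (iii) replaces (II)(d) for all convex sets. The next result shows that a replacement is necessary.

**Theorem 3.2.** *There are a closed convex cone $K\subset\mathbb R^{12}$, data satisfying (A1) and (A2), points $x_n\to0$ with $d_K(x_n)\le\overline M/n$, and optimal pairs $(y_n,u_n)$ of $(\mathcal P_n)$, $n\ge1$, with the following properties.*

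*The sequence $y_n$ converges uniformly to a trajectory $\bar y$. For every choice of adjoint arcs $p_n$, every weak cluster point $p$ of them, and every control $\bar u$ generating $\bar y$, condition (5) fails.*

*Moreover, $U$ is convex, $f$ is $C^1$ and affine in the control, $g$ is linear, and $M<1$.*

**Remark 3.3.** The other two changes are also necessary.

Subsequences are needed in (II)(a). Take $K=\mathbb R$, $U=[-1,1]$, $f=u$, $g=0$ and $u_n\equiv(-1)^n$.

Assertion (I) becomes false if its hypothesis is understood as smoothness of the boundary. Take $K=(-\infty,0]$, $U=[-1,1]$, $f=u$, $g(y)=-y$, $x=-1$ and $T=2$. The control $\bar u\equiv\frac12$ is optimal, and (5) forces $p=0$ a.e. No continuous $p$ can also satisfy $p(2)=-1$. Thus the measure in (9) cannot be omitted. When $\rho$ is $C^2$, Taylor's formula gives $(\lambda\nabla\rho(\bar y),B)\in N_K^2(\bar y)$, so (9) has the form (8) with this measure added.

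**Remark 3.4.** We have adjusted two formulas of [12]. Taken literally, each makes (II) fail for an elementary reason.

First, $q_n$ is introduced there as the Moreau envelope of $d_K$, although the computations use (4). That envelope equals $\frac n2d_K^2$ where $d_K\le1/n$, so by Lemma 4.1 the two conventions agree when $M<1$. In particular, Theorem 3.2 holds for both. The envelope is 1-Lipschitz, however. For $K=(-\infty,0]$, $f\equiv2$ and $x_n=0$ it gives $y_n(t)\ge t$, and (II)(a) fails.

Second, the term $\partial^2q_n$ of (6) is printed as $n\partial^2d_K$. Take $K=\{y_1\le0\}\subset\mathbb R^2$, $U=[\frac14,\frac12]$, $f=(u,u)$, $g=2y_1-y_2$ and $x_n=0$. The printed equation gives $p_n\equiv(2,-1)$, and the minimum condition then gives $u_n\equiv\frac14$. This is not optimal for large $n$, since $J_n(u)=\int_0^T(2e^{-n(T-t)}-1)u\,dt$.

## 4. Approximation of the reflected control problem

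In this section we assume (A1), (A2), and either (C) or (S). Let $u_n\in\mathcal U$ be arbitrary, and put
$$y_n=y_n^{u_n},\qquad v_n=f(y_n,u_n),\qquad \xi_n=\nabla q_n(y_n).$$

### 4.1. The approximating equations

**Lemma 4.1.** *We have $d_K(y_n)\le M/n$ and $|y_n'|\le2M$. Every subsequence has a further subsequence along which $y_n\to y^u$ uniformly and $v_n\rightharpoonup f(y^u,u)$, for some $u\in\mathcal U$. In addition:*

*(a) If $d(u_n,u)\to0$ for a given $u$, then $y_n\to y^u$ uniformly and $v_n\to f(y^u,u)$ in $L^2$.*

*(b) If $J_n(u_n)-\inf J_n\to0$, every limit pair is optimal. Also, $\inf J_n\to\min J$.*

*Proof.* Where $0<d_K(y_n)<r$, formula (4) gives $(d_K(y_n))'\le M-nd_K(y_n)$. Hence $d_K(y_n)\le M/n$, $|\xi_n|\le M$ and $|y_n'|\le2M$.

Along a subsequence, $y_n\to y$ uniformly, $v_n\rightharpoonup v$ and $\xi_n\rightharpoonup\xi$. Then $y$ stays in $K$ and $y'=v-\xi$. Apply the convergence theorem to
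$$v_n\in f(y_n,U),\qquad \xi_n\in N_K(\Pi_Ky_n)\cap\{|\cdot|\le M\}.$$
It gives $v\in f(y,U)$ and $\xi\in N_K(y)$. By Filippov's lemma, $v=f(y,u)$ for a control $u$, so $y=y^u$.

In case (a), along any such subsequence $v_n\to f(y,u)$ boundedly and in measure, for the given $u$. Uniqueness for (1) yields convergence of the whole sequence. In particular, $J_n(\tilde u)\to J(\tilde u)$ for each fixed $\tilde u$.

In case (b), it follows that $J(u)=\lim J_n(u_n)\le\lim J_n(\tilde u)=J(\tilde u)$ along the subsequence. Sequences as in (b) exist, and the argument applies to each of their subsequences. Hence $\inf J_n\to\min J$. ∎

### 4.2. The adjoint systems

**Lemma 4.2.** *Any adjoint arcs $p_n$ are uniformly bounded. Under (S), the derivatives $p_n'$ are bounded in $L^1$.*

*Proof.* Under (C), $q_n$ is convex, so the elements of $\partial^2q_n$ are positive semidefinite.

Under (S), $\nabla q_n=n\rho^+\nabla\rho$ on $\{d_K<r\}$. Its derivative is zero where $\rho<0$ and does not exist where $\rho=0$. Where $\rho>0$, it exists exactly when $\nabla^2\rho$ does, and equals $n\nabla\rho\nabla\rho^\top+n\rho\nabla^2\rho$. Put
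$$\nu_n=\nabla\rho(y_n),\qquad \lambda_n=nd_K(y_n)\in[0,M].$$
Taking limits and convex hulls, we see that every element of $\partial^2q_n(y_n)$ has the form

$$\theta_n\nu_n\nu_n^\top+B_n,\qquad 0\le\theta_n\le n,\quad B_n\in\lambda_n\partial^2\rho(y_n), \tag{10}$$

with $\theta_n=0$ when $y_n$ is interior to $K$. The $B_n$ are uniformly bounded. By Filippov's lemma, we may choose $\theta_n$ and $B_n$ measurably in (6).

In both cases $(|p_n|^2)'\ge-C|p_n|^2$, with $C$ independent of $n$. Since $p_n(T)$ is bounded, the first claim follows.

Under (S), let $\sigma_n=\langle p_n,\nu_n\rangle$. The $\nu_n$ are uniformly bounded and uniformly Lipschitz, and $|\nu_n|=1$ where $\theta_n>0$. Therefore, almost everywhere and uniformly in $n$,
$$p_n'=\theta_n\sigma_n\nu_n+O(1),\qquad |\sigma_n|'=\theta_n|\sigma_n|+O(1).$$
Integrating the second relation gives

$$\sup_n\int_0^T\theta_n|\sigma_n|\,dt<\infty. \tag{11}$$

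The first relation now bounds $p_n'$ in $L^1$. ∎

**Lemma 4.3.** *Suppose that (7) holds with $\eta_n\to0$, that $y_n\to\bar y$ uniformly, and that $p_n\rightharpoonup p$ and $v_n\rightharpoonup f(\bar y,\bar u)$. If one of the last two convergences is strong, then (5) holds.*

*Proof.* For $\omega\in U$ and a measurable set $I\subset[0,T]$,
$$\int_I\langle p,f(\bar y,\bar u)-f(\bar y,\omega)\rangle\,dt=\lim_n\int_I\langle p_n,v_n-f(y_n,\omega)\rangle\,dt\le0.$$
So the integrand on the left is nonpositive a.e. Let $\omega$ range over a countable dense subset of $U$. ∎

## 5. Proof of Theorem 3.1

(i) The continuous function $|\nabla d_K|$ equals $0$ on $K$ and $1$ outside $K$. By connectedness, $K=\mathbb R^N$. Clarke's principle with $F=f$ and $\ell=0$ gives (5) and (8), with $(v,Y)=(0,0)$.

(ii) Clarke's principle with $F=f-\nabla q_n$ and $\ell=0$ gives the arcs $p_n$. Lemmas 4.1 and 4.2 give the subsequence and the optimal pair, with $v_n\rightharpoonup f(\bar y,\bar u)$. Under (S), Lemma 4.2 and Helly's theorem make $(p_n)$ relatively compact in $L^2$. Lemma 4.3 then gives (5).

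(iii) Put $\eta_n^2=J_n(\bar u)-\inf J_n+1/n$, which tends to zero by Lemma 4.1. By Gronwall's inequality, $J_n$ is continuous on $(\mathcal U,d)$. Ekeland's principle provides a control $u_n$ that satisfies the two stated inequalities and minimizes
$$J_n(u)+\eta_n\int_0^T\mathbf 1_{\{u(t)\ne u_n(t)\}}\,dt.$$
Clarke's principle for this problem gives (6) and (7). By Lemma 4.1(a), $y_n\to\bar y$ uniformly and $v_n\to f(\bar y,\bar u)$ strongly. Lemmas 4.2 and 4.3 give the rest.

(iv) Take the sequence from (iii). By Lemma 4.2, Helly's theorem and (11), we may assume that

- $p_n\to p$ pointwise and boundedly, with $p$ of bounded variation;
- $\theta_n\sigma_n\,dt\to\mu$ weakly as measures on $[0,T]$;
- $(\lambda_n,B_n)\rightharpoonup(\lambda,B)$.

Near a time at which $\bar y$ is interior to $K$, both $\theta_n$ and $\lambda_n$ vanish for large $n$. Hence $\mu$ and $\lambda$ vanish there. Passing to the limit in $\xi_n=\lambda_n\nu_n$ then gives $\lambda=|f(\bar y,\bar u)-\bar y'|$. The convergence theorem, applied to
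$$G(y)=\{(l,lY):0\le l\le M,\ Y\in\partial^2\rho(y)\},$$
gives $B\in\lambda\partial^2\rho(\bar y)$.

Finally, insert (10) into (6) and integrate over $[t,T]$. Letting $n\to\infty$ yields (9) at every $t$ that is not an atom of $\mu$. ∎

## 6. Proof of Theorem 3.2

Near the vertex of the cone of positive semidefinite matrices, an oscillation of the state of size $\varepsilon$ can turn the adjoint state through an angle of order one. We construct such an oscillation, and then add six scalar variables to make it optimal and to record its average.

Let $\mathbb S$ be the space of symmetric $3\times3$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$, and let $\mathbb S_+$ be its positive semidefinite cone. The matrix $Y_-:=Y-\Pi_{\mathbb S_+}Y$ is obtained by applying $\min(\cdot,0)$ to the eigenvalues of $Y$. The map $Y\mapsto Y_-$ is Lipschitz, and it is smooth near invertible matrices. At such a matrix, in an orthonormal eigenbasis, its derivative multiplies the $(i,j)$ entry by the divided difference of $\min(\cdot,0)$ at the eigenvalues $\lambda_i,\lambda_j$. For equal eigenvalues this means the derivative. This is the Daleckii–Krein formula [5, Theorem V.3.3].

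**Step 1. Two periodic curves.** Let $\vartheta(s)=\frac12\sin s$, and let a dot denote $d/ds$. Define the column vectors
$$k=(0,0,1),\qquad b=(\cos\vartheta,\sin\vartheta,0),\qquad a=(-\sin\vartheta,\cos\vartheta,0),$$
$$e=(k+b)/\sqrt2,\qquad h=(k-b)/\sqrt2.$$
The frame $(e,h,a)$ is orthonormal, and $\dot h$ is parallel to $a$. Put $E=ee^\top$, $H=hh^\top$, $Q=aa^\top$, and
$$\Gamma=2kk^\top-H=E+eh^\top+he^\top,\qquad w=\dot E-Q.$$

For $\varphi=\vartheta(s')-\vartheta(s)$ we have
$$\langle\Gamma(s),E(s')\rangle=1-\tfrac14(1-\cos\varphi)^2,\qquad\langle\Gamma(s),Q(s')\rangle=-\tfrac12\sin^2\varphi.$$
Consequently,
$$\langle\Gamma(s),w(s')\rangle=\tfrac12(1-\cos\varphi)\big(1+\cos\varphi-\dot\vartheta(s')\sin\varphi\big).$$
Since $|\varphi|\le1$ and $|\dot\vartheta|\le\frac12$, this is nonnegative and vanishes exactly when $\varphi=0$.

Let $U$ be the convex hull of $\{0\}\cup w(\mathbb R)$, and let $\bar\Gamma,\bar w$ be the means of $\Gamma,w$ over a period. Then

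$$\langle\Gamma(s),u\rangle\ge0=\langle\Gamma(s),w(s)\rangle\quad(u\in U),\qquad\langle\bar\Gamma,\bar w\rangle>0. \tag{12}$$

**Step 2. A trajectory and its adjoint arc.** Let $T=2$ and $\varepsilon=n^{-1/5}$. From now on the periodic curves are evaluated at $s=t/\varepsilon$, and a prime denotes $d/dt$.

Call a function of $(t,\varepsilon)$ *small* if it has the form $\varepsilon^3F(t,t/\varepsilon,\varepsilon)$, with $F$ of class $C^1$ and $2\pi$-periodic in its second argument. Its first derivatives are locally $O(\varepsilon)$. Extended by zero at $\varepsilon=0$, it is therefore $C^1$ on $\mathbb R^2$.

The invertible matrix $X=\varepsilon E-\varepsilon^9H-\varepsilon^5Q$ satisfies $nX_-=-Q-\varepsilon^4H$. Hence

$$X'=w+D-nX_-,\qquad D:=-\varepsilon^4(H+\dot Q+\varepsilon^4\dot H), \tag{13}$$

and $D$ is small.

Let $A(t)$ be the derivative of $Y\mapsto nY_-$ at $X(t)$. It is self-adjoint on $\mathbb S$. In the frame $(e,h,a)$, it multiplies the $ee$ entry by $0$, the $eh$ entry by $\varepsilon^3/(1+\varepsilon^8)$, and the whole $\{h,a\}$ block by $n$.

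Put
$$\gamma(t)=((1-t)^+)^4,\qquad R=\varepsilon^5(\gamma H)',\qquad P=\gamma\Gamma-R.$$
Both $R$ and $R'$ are small. Since $R$ lies in the $\{h,a\}$ block, $AR=(\gamma H)'$. Therefore

$$Z:=AP-P'=-2\gamma'kk^\top+\frac{\varepsilon^3\gamma}{1+\varepsilon^8}(\Gamma-E)+R'. \tag{14}$$

Define
$$L=\langle Z,Y-X\rangle+\langle R,u-w\rangle,\qquad \ell=|\varepsilon^3(Y-X)|^{3/2}.$$
The last two terms in (14) are small, so is $\varepsilon^3X$, and $\langle kk^\top,X\rangle=(\varepsilon-\varepsilon^9)/2$. Thus $L$ and $\ell$ are $C^1$ functions of $(t,\varepsilon,Y,u)$. The function $L$ vanishes for $t\ge1$, and it is independent of $u$ at $\varepsilon=0$.

Let $Y$ solve $Y'=u+D-nY_-$ with $Y(0)=X(0)$, for any control $u$, and put $\Delta=Y-X$. By (13),
$$\Delta'=u-w-A\Delta-W,\qquad W:=nY_--nX_--A\Delta.$$
For fixed $n$, $|W|$ is at most a constant times $|\Delta|^2$, because $Y\mapsto Y_-$ is globally Lipschitz and is smooth near the compact curve $X$. By (12) and (14),
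$$\langle P,\Delta\rangle'=-L+\gamma\langle\Gamma,u\rangle-\langle P,W\rangle.$$
Now $\Delta(0)=0$, $P(2)=0$ and $\langle\Gamma,u\rangle\ge0$. So there is $C_n>0$, independent of $u$, such that

$$\int_0^2L\,dt\ge-C_n\int_0^2|\Delta|^2dt. \tag{15}$$

**Step 3. The control problem.** The state is $y=(Y,\alpha,\beta,z,m,\tau,\varepsilon)\in\mathbb S\times\mathbb R^6$. Let
$$K=\{Y\in\mathbb S_+,\ \beta\le0\},\qquad g=z-\beta,\qquad\chi(t)=3((t-1)^+)^2,$$
$$f(y,u)=\big(u+D,\ L,\ \chi\alpha,\ \chi\alpha+\ell,\ \langle\bar\Gamma,u\rangle,\ 1,\ 0\big).$$
In $f$, time is replaced by the coordinate $\tau$, and $\varepsilon$ is also a coordinate. Thus $f$ is a single $C^1$ map, independent of $n$ and affine in $u$. The penalization adds $-nY_-$ to the first equation and $-n\beta^+$ to the third. Take
$$x_n=(X(0),\delta_n,0,0,0,0,n^{-1/5}),$$
where $\delta_n\in(0,1/n]$ will be chosen in Step 4. Then $x_n\to x:=0$.

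The penalty terms do not increase $|Y|$ or $|\beta|$. Reading the equations in order, we see that all penalized trajectories stay in one fixed ball. We multiply $f$ by a smooth compactly supported function of $y$ that equals $1$ near this ball. Then (A1) holds, and these trajectories are unchanged.

Since $\langle\dot E,Q\rangle=0$, we have $|w|\ge1$, so $\overline M\ge|f(0,w(0))|\ge\sqrt2$. Hence $d_K(x_n)=\sqrt{1+\varepsilon^8}/n\le\overline M/n$.

**Step 4. The control $u_n(t)=w(t/\varepsilon)$ is optimal.** Put
$$\kappa_n=\int_1^2\chi(t)\big(1-\exp(-n(2-t))\big)\,dt.$$
Since $\int_1^2\chi=1$, we have $0<\kappa_n<1$ and $\kappa_n\to1$.

For any control, $\alpha$ is constant on $[1,2]$, with value $\alpha_1=\delta_n+\int_0^2L$. Solving the equation for $\beta$ gives $\beta(2)=\alpha_1-\kappa_n\alpha_1^+$. Thus
$$J_n(u)=\kappa_n\Big(\delta_n+\int_0^2L\Big)^++\int_0^2\ell.$$
For $u=u_n$ we have $Y=X$, so $J_n(u_n)=\kappa_n\delta_n$. By (15),

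$$J_n(u)-J_n(u_n)\ge\varepsilon^{9/2}\int_0^2|\Delta|^{3/2}-\min\Big\{\delta_n,\ C_n\int_0^2|\Delta|^2\Big\}. \tag{16}$$

If $\sup|\Delta|\le\varepsilon^9/C_n^2$, the right side is nonnegative. Suppose instead that $\sup|\Delta|>\varepsilon^9/C_n^2$. The Lipschitz constant of $\Delta$ is bounded independently of $u$ and $\delta_n$. The first term on the right is then at least some $c_n>0$, also independent of $u$ and $\delta_n$. With $\delta_n=\min(c_n,1/n)$, the control $u_n$ is globally optimal.

**Step 5. Failure of the minimum condition.** Along the optimal trajectories, $Y,\alpha,\beta,z,\varepsilon$ tend uniformly to zero. By periodic averaging, $y_n$ converges uniformly to
$$\bar y(t)=\big(0,0,0,0,\ t\langle\bar\Gamma,\bar w\rangle,\ t,\ 0\big).$$
Normals to $K$ have no $m$ component. Every control $\bar u$ generating $\bar y$ therefore satisfies

$$\langle\bar\Gamma,\bar u(t)\rangle=\langle\bar\Gamma,\bar w\rangle>0\quad\text{a.e.} \tag{17}$$

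Let $p_n$ be any solution of (6), with components marked by superscripts. Then $p_n^z=1$ and $p_n^m=0$. On $(1,2]$ we have $\beta>0$, so $p_n^\beta=-\exp(-n(2-t))$ there. The equation $-(p_n^\alpha)'=\chi\,(p_n^\beta+1)$, with $p_n^\alpha(2)=0$, gives $p_n^\alpha=\kappa_n$ on $[0,1]$.

Since $\nabla_Y\ell=0$ at $Y=X$, and $Z=0$ on $[1,2]$,
$$-(p_n^Y)'=\kappa_nZ-Ap_n^Y,\qquad p_n^Y(2)=0.$$
By (14), the unique solution is $p_n^Y=\kappa_nP$. Every weak cluster point $p$ thus has $p^Y=\gamma\bar\Gamma$ and $p^m=0$.

At $\varepsilon=0$, only the $Y$ and $m$ components of $f$ depend on the control. Since $\gamma>0$ on $[0,1)$ and $0\in U$, condition (5) would give $\langle\bar\Gamma,\bar u(t)\rangle\le0$ for almost every $t<1$. This contradicts (17).

Finally, for $\lambda>0$ replace $f$ by $\lambda f(\cdot/\lambda,\cdot)$ and $x_n$ by $\lambda x_n$. Because $K$ is a cone and $g$ is linear, this multiplies the trajectories, $M$ and $\overline M$ by $\lambda$. It preserves the optimal controls and the adjoint arcs. A small $\lambda$ gives $M<1$. ∎
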